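\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\opQ}{\mathsf{Q}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\CS}{C_{\mathcal S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Solving Offline RL with Logarithmically Many\\ Monte-Carlo Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrapping-based offline RL fits a chain of about $H=1/(1-\gamma)$ regressions. Blending in Monte-Carlo returns shortens the chain but biases the policy. We show that, under the classical concentrability assumption, Monte-Carlo returns can shorten the chain exponentially with no such bias. Our method, \textbf{I}terated \textbf{H}euristic \textbf{R}elabeling (IHR), finds an $\varepsilon$-optimal policy with $O(C^4\varepsilon^{-2}\log H)$ Monte-Carlo regressions on relabeled behavior data, where $C$ is the concentrability coefficient. The bound does not involve the number of states or a mixing time. It rests on a new inequality for Markov decision processes: the mean absolute advantage of a policy is at most twice its normalized suboptimality times its concentrability, for every discount factor. The inequality also gives a horizon-free trust region, and shows that one regression recovers a horizon-free fraction of the best possible improvement. Finally, we prove that every regression-based learner needs $\tilde\Omega(C/\varepsilon)$ rounds, and that learners limited to one-step targets need $\Omega(H)$ rounds even when $C$ is constant.
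\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy must be learned from episodes logged by a behavior policy. Most model-free methods do so by bootstrapping. They fit a value function, use it to label the data, and fit again. Each fit moves information back by one time step, so a problem with horizon $H=1/(1-\gamma)$ takes about $H$ rounds of regression. Error accumulation along this chain is regarded as a main obstacle to long-horizon offline RL \citep{park2025,xu2026}.

A Monte-Carlo return crosses the whole horizon in one regression, but it evaluates the behavior policy. Heuristic Blending (HUBL) of \citet{geng2024} mixes such returns into the Bellman operator with weight $\lambda$. This reduces the horizon to about $1/\lambda$, at the cost of a bias bound proportional to $\lambda H$. The bound is informative only when $\lambda\lesssim1/H$, in which case the horizon has hardly changed. This leaves a basic question open: \emph{can Monte-Carlo returns of the behavior policy replace the long bootstrapping chain and still deliver a near-optimal policy?}

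We show that they can, under the coverage assumption used to analyze fitted $Q$-iteration: no policy's occupancy exceeds $C$ times that of the data \citep{munos2008,chen2019}. Our method, \textbf{I}terated \textbf{H}euristic \textbf{R}elabeling (IHR), alternates two Monte-Carlo regressions. One predicts the sum of relabeled rewards after a step. The other predicts a sum of labels before the step, and determines the next reward relabeling. After $O(C^4\varepsilon^{-2}\log H)$ regressions, IHR returns a policy that is $\varepsilon$-optimal up to regression error (Theorem~\ref{thm:main}). To our knowledge, this is the first round bound under concentrability that is logarithmic in the horizon and independent of the number of states.

The reason is a structural fact about Markov decision processes (MDPs). With rewards in $[0,1]$, the advantage of an action can be as large as $H$. We prove that the behavior policy's \emph{average} absolute advantage is at most $C$, whatever the horizon (Theorem~\ref{thm:adv}). The proof treats the MDP as a communication channel. If actions had large lasting effects at many steps, an agent could write a long message into the state, which concentrability forbids. One consequence is that the safe step size of conservative policy updates is of order $1/C$, where the classical analysis gives $1/H$ (Theorem~\ref{thm:trust}).

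We complement these results with lower bounds (Theorem~\ref{thm:lower}). Polynomial dependence on $C/\varepsilon$ is unavoidable, and targets that span only $m$ steps need $\Omega(H/m)$ rounds even at constant $C$. Whole-episode targets are therefore exponentially more powerful than one-step targets, as measured by the number of rounds.

\section{Related Work}

\textbf{Bootstrapping-based offline RL $\,$}
Fitted $Q$-iteration uses $\tilde O(H)$ regressions under concentrability \citep{munos2008,chen2019}. Linear dependence on $H$ is necessary for iterations that stay in the span of past Bellman residuals \citep{goyal2023,lee2023}. Interior-point methods depend logarithmically on $H$, but their iteration counts grow polynomially with the number of states \citep{sidford2018}. The effect of trajectory data on \emph{sample} complexity is studied by \citet{jia2024} and \citet{tkachuk2024}. We study its effect on the number of sequential fits.

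\textbf{RL with heuristics and multi-step returns $\,$}
Our starting point is HUBL \citep{geng2024}, which builds on \citet{cheng2021}. Like one-step RL \citep{brandfonbrener2021} and uncorrected multi-step targets \citep{kim2026}, it accepts a bias toward the behavior policy. Additive off-policy corrections remove the bias, but for full returns their convergence guarantee requires the target policy to be within $O(1/H)$ of the behavior policy \citep{harutyunyan2016}.

\textbf{Sensitivity of Markov chains $\,$}
The policy improvement bounds of \citet{kakade2002} and \citet{schulman2015} degenerate as $\gamma\to1$. Known horizon-free substitutes depend on a mixing parameter \citep{zhang2021} or on the number of states \citep{ocinneide1993}. The closest relative of Theorem~\ref{thm:adv} is the weight lemma of \citet{braverman2014}, which bounds the total influence in a regular branching program by its width. Our inequality covers arbitrary stochastic transitions and replaces width by concentrability. Its proof adapts posterior matching, a coding scheme for channels with feedback \citep{horstein1963,shayevitz2011}.

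\textbf{Occupancy-based methods $\,$}
Several algorithms solve the occupancy linear program as a game \citep{jin2020,zhan2022}. IHR applies the standard multiplicative-weights method \citep{arora2012} to this program after preconditioning it by the behavior policy. Regression on the past of an episode appears in \citet{zhang2020} and \citet{vanhasselt2021}. Our contribution is to show that the width of the preconditioned program does not depend on the horizon.

\section{Background}

We first fix the setting (Section~\ref{sec:notation}) and then describe the regressions that IHR uses (Section~\ref{sec:regression}).

\subsection{Offline RL and Notation}\label{sec:notation}

Consider an MDP with finite but arbitrarily large state and action spaces, transition kernel $P$, reward $r\in[0,1]$, initial distribution $d_0$, and horizon $H=1/(1-\gamma)\ge2$. A stationary policy $\pi$ has occupancy and normalized value
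\[
d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}^\pi(s_t=s,a_t=a),\qquad J(\pi)=\EE_{d^\pi}[r]\in[0,1].
\]
We write $J_f$ when $r$ is replaced by a function $f$. The functions $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ are not normalized, so $|A^\pi|\le H$.

The behavior policy $\mu(a|s)$ is known to the learner. Its occupancy is $\mu(s,a)$, with support $\Omega$ and state marginal $\mu(s)$. As in \citet{geng2024}, $\Omega$ need not contain every pair. We restrict the MDP to $\Omega$, so a \emph{policy} always takes actions that the behavior policy can take. Define
\[
w^\pi(s,a)=\frac{d^\pi(s,a)}{\mu(s,a)},\qquad c(s)=\max_\pi\frac{d^\pi(s)}{\mu(s)},\qquad \CS=\max_sc(s).
\]
We compete with every policy that satisfies $w^\pi\le C$, for a chosen $C\ge1$. The classical concentrability assumption implies that all policies do, and then $\CS\le C$.

For functions on $\Omega$, let $\EE f=\EE_\mu[f]$ and $\ip fg=\EE[fg]$. The norms $\|\cdot\|_p$ are taken under $\mu$, and $f_\pm=\max(\pm f,0)$.

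\subsection{Regression with Monte-Carlo Targets}\label{sec:regression}

Logged episodes end with probability $1-\gamma$ after each step. A \emph{sample} is a random step of the data together with its episode. Formally, it is a behavior trajectory over times $0,\dots,T+T'$ with a mark at time $T$, where $T$ and $T'$ are independent and each equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. Thus $(s_T,a_T)\sim\mu$. A \emph{regression} estimates $\EE[Y\mid s_T,a_T]$ for a target $Y$ computed from the sample.

Let $\Delta f(s,a)=f(s,a)-\sum_{a'}\mu(a'|s)f(s,a')$. The Monte-Carlo heuristic of a reward $f$ and its advantage are
\begin{equation}\label{eq:forward}
\opQ f(s,a)=\EE\Big[\sum_{t=T}^{T+T'}f(s_t,a_t)\,\Big|\,s_T=s,a_T=a\Big],\qquad \opA f=\Delta\opQ f.
\end{equation}
In particular, $\opQ r=Q^\mu$ and $\opA r=A^\mu$. The adjoint of $\opA$ is also a Monte-Carlo regression (Lemma~\ref{lem:flow}):
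\begin{equation}\label{eq:backward}
\opA^*v(s,a)=\EE\Big[\sum_{t=0}^{T}\Delta v(s_t,a_t)\,\Big|\,s_T=s,a_T=a\Big].
\end{equation}
Neither target contains a product of importance weights.

\section{Iterated Heuristic Relabeling (IHR)}

\subsection{Motivation}

The bias of blending is real even with excellent coverage. Let $H$ be an integer and let the behavior policy be uniform. At the start, a safe action earns $0.6\gamma^H$ per step forever. The other action earns nothing for $H$ steps and then offers a choice between earning $0$ or $1$ per step forever. Every policy has $w^\pi\le4$. With the exact heuristic $V^\mu$ and a constant $\lambda$, HUBL gives the second action the normalized value $\gamma^H(1+(1-\lambda)^H)/2$. For every $\lambda\ge2/H$, it therefore takes the safe action and loses $0.4\gamma^H\ge0.1$.

Yet this problem has only two decisions. One Monte-Carlo regression solves the later one. If the resulting gain is added to the reward at that state, a second regression solves the earlier one. IHR extends this idea to MDPs in which every step is a decision. It is based on the identity
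\begin{equation}\label{eq:flow}
w^\pi=1+\opA^*w^\pi,
\end{equation}
which is the performance difference lemma in adjoint form. For any function $v$, the function $1+\opA^*v$ obeys the flow constraints of the MDP, although it may be negative. IHR adds a reward bonus wherever this flow tends to be negative.

\subsection{Algorithm}

\begin{algorithm}[t]
\caption{IHR}\label{alg:ihr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} coverage level $C$, width $W$, step size $\eta$, bonus cap $\Lambda\ge1$, iteration count $K$
\STATE $y_1\gets1$
\FOR{$k=1,\dots,K$}
\STATE Relabel the rewards as $r+y_k$ and fit $\hat A_k\approx\opA(r+y_k)$ by \eqref{eq:forward}
\STATE Set $v_k\gets C\,\one\{\hat A_k>0\}$, fit $\hat w_k\approx1+\opA^*v_k$ by \eqref{eq:backward}, and clip $\hat w_k$ to $[-W,W]$
\STATE $y_{k+1}\gets\min\{\Lambda,\ \exp(-\eta\sum_{j\le k}\hat w_j)\}$
\ENDFOR
\STATE \textbf{Return} $\hat\pi(a|s)\propto\mu(a|s)\log\big(\Lambda/y_{K+1}(s,a)\big)$, using $\mu(\cdot|s)$ if all weights vanish
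\end{algorithmic}
\end{algorithm}

Each iteration of Algorithm~\ref{alg:ihr} has three steps.

\textbf{Step 1: Computing the heuristic $\,$} We regress the Monte-Carlo return of the relabeled reward and center it over actions.

\textbf{Step 2: Computing the flow $\,$} We mark the actions with positive estimated advantage. Regressing the centered marks over the past of the episode predicts how favoring these actions would change the occupancy.

\textbf{Step 3: Relabeling the reward $\,$} We raise the bonus where the predicted flow is negative and lower it where the flow is positive.

\section{Understanding IHR}

The speed of IHR is governed by the size of $\opA^*v_k$. Its target in \eqref{eq:backward} is a sum of about $H$ terms, so one might expect it to grow with the horizon. We first show that it does not, and then derive the consequences.

\subsection{Coverage Bounds the Advantage}

\begin{theorem}\label{thm:adv}
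For every MDP, discount factor, behavior policy and function $f:\Omega\to\mathbb R$,
\begin{equation}\label{eq:adv}
\EE_{(s,a)\sim\mu}\left[\frac{|\opA f(s,a)|}{c(s)}\right]\le2\min\Big\{\max_\pi J_f(\pi)-J_f(\mu),\ \ J_f(\mu)-\min_\pi J_f(\pi)\Big\}.
\end{equation}
Consequently, for all $f$ and $v$,
\begin{equation}\label{eq:norm}
\|\opA f\|_1\le2\CS\|f\|_1\qquad\text{and}\qquad\|\opA^*v\|_\infty\le2\CS\|v\|_\infty.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{ap:adv}, splits the behavior policy into a population of policies with labels $\alpha\in[0,1]$. At every state, the members with higher labels take the better actions, in such proportions that the population has exactly the behavior occupancy. No member can be more than $c(s)$ times over-represented at $s$, so the labels present there have spread at least of order $1/c(s)$. Each state therefore contributes at least about $|\opA f|/c(s)$ to the covariance between label and value. This covariance is bounded by the range of attainable values.

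\textbf{Remark $\,$} Taking $f=r$ gives $\|A^\mu\|_1\le\CS$, which is tight up to a factor of six (Appendix~\ref{ap:tight}). If all policies satisfy $w^\pi\le C$, then \eqref{eq:flow} and \eqref{eq:adv} give
\[
\frac{\|A^\mu\|_1}{2\CS}\ \le\ \max_\pi J(\pi)-J(\mu)\ \le\ \frac C2\,\|A^\mu\|_1.
\]
Thus a single heuristic measures the room for improvement in a dataset, up to factors that do not depend on the horizon.

\subsection{A Horizon-Free Trust Region}

\begin{theorem}\label{thm:trust}
(i) If $|\pi(a|s)-\mu(a|s)|\le\delta\mu(a|s)$ on $\Omega$ and $2\CS\delta<1$, then
\[
\Big|\frac{d^\pi(s)}{\mu(s)}-1\Big|\le\frac{2\CS\delta}{1-2\CS\delta}\qquad\text{for every }s.
\]
(ii) Given any estimate $\hat A$, let $\pi_1(a|s)=\mu(a|s)\big(1+\frac1{6\CS}\Delta\one\{\hat A>0\}(s,a)\big)$. For every policy $\pi$ with $w^\pi\le C$,
\[
J(\pi_1)-J(\mu)\ \ge\ \frac{J(\pi)-J(\mu)}{12\,C\CS}-\frac{\|\hat A-A^\mu\|_1}{4\CS}.
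\]
\end{theorem}

The proof is in Appendix~\ref{ap:trust}. For fixed $\delta$ and large $H$, episodes of $\pi$ can be almost perfectly distinguishable from behavior episodes. Part (i) shows that the occupancies still remain close at every state. In part (ii), the guaranteed gain from one Monte-Carlo regression does not vanish as $\gamma\to1$, unlike that of \citet{kakade2002}.

\subsection{Finite-Round Analysis}

Denote the average regression errors in a run of IHR by
\[
e_A=\frac1K\sum_{k=1}^K\|\hat A_k-\opA(r+y_k)\|_1,\qquad e_w=\frac1K\sum_{k=1}^K\|\hat w_k-1-\opA^*v_k\|_1.
\]

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1]$ and $W\ge1+C\CS$. Run IHR with
\[
\eta=\frac{\varepsilon}{2W^2},\qquad K=\Big\lceil\frac{4W^2(1+\log\Lambda)}{\varepsilon^2}\Big\rceil,
\]
and let $\pi$ be any policy with $w^\pi\le C$.

(i) If $\Lambda=H$, then $J(\pi)-J(\hat\pi)\le\varepsilon+Ce_A+2He_w$.

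(ii) If the regressions are exact and $\Lambda=\big(7W/(\varepsilon\mu_{\min})\big)^2$, where $\mu_{\min}=\min_\Omega\mu(s,a)$, then $J(\pi)-J(\hat\pi)\le\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{ap:main}. Under classical concentrability we may take $W=1+C^2$, and part (i) gives the bound of $O(C^4\varepsilon^{-2}\log H)$ regressions. Part (ii) removes $\gamma$ from the round count altogether, in exchange for a logarithm of $1/\mu_{\min}$. The errors in part (i) are measured only on the data distribution, so any regression method may be used. The horizon does enter the accuracy required of each fit, and hence the sample size.

\subsection{Lower Bounds}

We model general regression-based learners in the spirit of statistical queries \citep{kearns1998}. A learner knows the state and action spaces, $\gamma$, and the behavior policy. In each round it submits at most $q$ targets, where $q$ does not depend on the number of states. A target is any function of the sample with values in $[-1,1]$. For each target $Y$, a \emph{$\zeta$-oracle} returns a function $g$ with $\|g-\EE[Y\mid s_T,a_T]\|_2\le\zeta$. The learner may randomize and may compute without limit between rounds. A target has \emph{window $m$} if it depends only on the steps $t$ with $|t-T|\le m$.

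Bellman backups have window one. IHR also fits the model, with $\zeta=1/\mathrm{poly}(C,H,1/\varepsilon)$: episode lengths have exponential tails, so its targets can be clipped at a polynomial level and rescaled.

\begin{theorem}\label{thm:lower}
Let $C\ge8$, $0<\varepsilon\le1/50$, $H\ge C/\varepsilon$, $\zeta\in(0,1)$ and $q\ge1$. Suppose that an $R$-round learner has expected suboptimality at most $\varepsilon$ for every $\zeta$-oracle and every instance in which all policies satisfy $w^\pi\le C$. Then, with absolute constants,

(i) $R=\Omega\big(C/(\varepsilon\log(H/\zeta))\big)$;

(ii) $R=\Omega(H/m)$ if all its targets have window $m\ge1$.
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. Together with Theorem~\ref{thm:main}, part (i) shows that the optimal number of rounds for long horizons is polynomial in $C/\varepsilon$, up to logarithms. Part (ii) shows that long Monte-Carlo targets are necessary to achieve this.

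\section{Conclusion}

Under concentrability, repeated relabeling lets Monte-Carlo heuristics replace a chain of $H$ Bellman backups with $O(\log H)$ regressions, for fixed coverage and accuracy. One-step targets cannot do this. The underlying principle is that coverage limits the total effect of the behavior policy's decisions, however long the episodes are.

\appendix

\section{Extended Results for Theorem~\ref{thm:adv}}\label{ap:adv}

We use one standard fact \citep[Section 6.9]{puterman1994}. A function $d\ge0$ on $\Omega$ satisfies
\begin{equation}\label{eq:bellmanflow}
\sum_{a'}d(s',a')=(1-\gamma)d_0(s')+\gamma\sum_{s,a}d(s,a)P(s'|s,a)\qquad\text{for all }s'
\end{equation}
if and only if it is the occupancy of a policy with $\pi(a|s)\propto d(s,a)$.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:flow}
Equations \eqref{eq:backward} and \eqref{eq:flow} hold, and $\opA^*$ vanishes on functions of the state alone. Moreover, for every $v$ and every policy $\pi$, the function $w=1+\opA^*v$ satisfies
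\begin{equation}\label{eq:signed}
\ip w{A^\pi}=\ip wr-J(\pi).
\end{equation}
\end{lemma}

\begin{proof}
Write $f_t=f(s_t,a_t)$ along an infinite behavior trajectory. Then
\[
\ip{\opQ f}g=(1-\gamma)\sum_{t,k\ge0}\gamma^{t+k}\EE[g_tf_{t+k}]=\EE\Big[f_T\sum_{t\le T}g_t\Big].
\]
Since $\Delta$ is self-adjoint, $\opA^*=\opQ^*\Delta$. This gives \eqref{eq:backward} and the claim about functions of the state.

For any state function $V$, \eqref{eq:bellmanflow} gives $\EE_{d^\pi}[V-\gamma PV]=(1-\gamma)\EE_{d_0}[V]$. If $V$ is the behavior value of $f$, then $f=\opA f+V-\gamma PV$. Hence
\begin{equation}\label{eq:pdl}
J_f(\pi)-J_f(\mu)=\ip{w^\pi}{\opA f}\qquad\text{for all }f,
\end{equation}
which is \eqref{eq:flow}.

Finally, let $f=V^\pi-\gamma PV^\pi=r-A^\pi$. Telescoping gives $\opQ f(s,a)=V^\pi(s)$, so $\opA f=0$. Therefore $\ip wf=\ip1f=(1-\gamma)\EE_{d_0}[V^\pi]=J(\pi)$.
\end{proof}

The next lemma constructs the population of policies.

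\begin{lemma}[Monotone splitting]\label{lem:split}
Fix an integer $n$ and an ordering of the actions at each state. There are occupancies $d_1,\dots,d_n$ with average $\mu$ and, for each state $s$, nondecreasing maps $i_s$ and $a_s$ from $[0,1]$ to indices and actions, such that for $U$ uniform on $[0,1]$,
\[
\Pr\big(i_s(U)=i,\ a_s(U)=a\big)=\frac{d_i(s,a)}{n\mu(s)}.
\]
\end{lemma}

\begin{proof}
Let $x=(x_1,\dots,x_n)$ be a tuple of state distributions. At state $s$, partition the interval $[0,\sum_jx_j(s)]$ into consecutive pieces in two ways. The first has lengths $x_1(s),\dots,x_n(s)$. The second has lengths $\mu(a|s)\sum_jx_j(s)$, in the given order of actions. Let $d_i^x(s,a)$ be the length of the intersection of piece $i$ of the first partition with piece $a$ of the second. It is continuous in $x$, and
\begin{equation}\label{eq:marginals}
\sum_ad_i^x(s,a)=x_i(s),\qquad\sum_id_i^x(s,a)=\mu(a|s)\sum_jx_j(s).
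\end{equation}
The map
\[
x\longmapsto\Big((1-\gamma)d_0+\gamma\sum_{s,a}d_i^x(s,a)P(\cdot|s,a)\Big)_{i\le n}
\]
is a continuous map of a product of simplices into itself. By Brouwer's theorem it has a fixed point $x$. Put $d_i=d_i^x$.

By the first identity in \eqref{eq:marginals}, each $d_i$ satisfies \eqref{eq:bellmanflow}, and so does their average. By the second identity, the average has action probabilities $\mu(a|s)$, so it equals $\mu$. The interval at $s$ thus has length $n\mu(s)$. Let $i_s(u)$ and $a_s(u)$ be the pieces that contain the point $un\mu(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adv}}

Apply Lemma~\ref{lem:split} with the actions ordered by increasing $\opA f(s,a)$. Let $J_i=\EE_{d_i}[f]$ and $\alpha_i=(i-\frac12)/n$. We bound
\[
Z=\frac1n\sum_{i=1}^n\alpha_i\big(J_i-J_f(\mu)\big)
\]
from both sides.

\emph{Upper bound.} The $J_i$ average to $J_f(\mu)$ and the $\alpha_i$ average to $\frac12$. Hence, for every constant $b$,
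\[
Z=\frac1n\sum_i\big(\alpha_i-\tfrac12\big)(J_i-b)\le\frac1{2n}\sum_i|J_i-b|.
\]
Taking $b=\max_\pi J_f(\pi)$ and $b=\min_\pi J_f(\pi)$ shows that $4Z$ is at most the right side of \eqref{eq:adv}.

\emph{Lower bound.} For each state $s$, set $\alpha^s(u)=\alpha_{i_s(u)}$ and $g^s(u)=\opA f(s,a_s(u))$. Both functions are nondecreasing. Since $a_s(U)\sim\mu(\cdot|s)$, we have $\EE[g^s(U)]=0$. By \eqref{eq:pdl},
\[
Z=\frac1n\sum_{i,s,a}\alpha_id_i(s,a)\,\opA f(s,a)=\sum_s\mu(s)\,\EE[\alpha^s(U)g^s(U)].
\]
Fix $s$ and drop the superscript. Index $i$ occupies a subinterval of $[0,1]$ of length $d_i(s)/(n\mu(s))\le c(s)/n$. The segment between $u$ and $u'$ is covered by $|i_s(u)-i_s(u')|+1$ such subintervals. Therefore
\begin{equation}\label{eq:spread}
|\alpha(u)-\alpha(u')|\ge\frac{|u-u'|}{c(s)}-\frac1n.
\end{equation}
Let $U'$ be an independent copy of $U$, and let $\Gamma(s)=\EE|g(U)-g(U')|$. This quantity does not depend on $n$. By monotonicity,
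\begin{align*}
\Gamma(s)&=\EE\big[\mathrm{sign}(U-U')(g(U)-g(U'))\big]=4\,\EE[(U-\tfrac12)g(U)],\\
\EE\big[|U-U'|\,|g(U)-g(U')|\big]&=\EE\big[(U-U')(g(U)-g(U'))\big]=2\,\EE[(U-\tfrac12)g(U)]=\tfrac12\Gamma(s).
\end{align*}
Using monotonicity once more, and then \eqref{eq:spread},
\[
\EE[\alpha(U)g(U)]=\tfrac12\EE\big[|\alpha(U)-\alpha(U')|\,|g(U)-g(U')|\big]\ge\frac{\Gamma(s)}{4c(s)}-\frac{\Gamma(s)}{2n}.
\]
Jensen's inequality gives $\Gamma(s)\ge\EE_{a\sim\mu(\cdot|s)}|\opA f(s,a)|$. Combining the two bounds on $Z$ and letting $n\to\infty$ proves \eqref{eq:adv}.

If $f\ge0$, then $\min_\pi J_f(\pi)\ge0$, so \eqref{eq:adv} gives $\|\opA f\|_1\le2\CS\EE f$. Applying this to $f_+$ and $f_-$ proves the first bound in \eqref{eq:norm}. The second follows by duality. \qed

\subsection{Tightness}\label{ap:tight}

Take states $1,\dots,L$ and actions $\pm1$, where a move past an endpoint leaves the state unchanged. Let $d_0$ and the behavior policy be uniform, and let $r(s)=(s-1)/(L-1)$. Then $\mu(s)=1/L$, so $\CS\le L$. As $\gamma\to1$, the differences $V^\mu(s+1)-V^\mu(s)$ converge to those of the solution of the Poisson equation, which equal $s(L-s)/(L-1)$. Hence
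\[
\|A^\mu\|_1=\frac\gamma L\big(V^\mu(L)-V^\mu(1)\big)\longrightarrow\frac{L+1}6.
\]

\section{Extended Results for Theorem~\ref{thm:trust}}\label{ap:trust}

\emph{Part (i).} Write $\pi(a|s)=\mu(a|s)(1+u(s,a))$ and $x(s)=d^\pi(s)/\mu(s)$, so that $w^\pi=x+xu$. By Lemma~\ref{lem:flow}, $w^\pi-1=\opA^*(xu)$. Averaging over $a\sim\mu(\cdot|s)$ and applying \eqref{eq:norm} gives
\[
\|x-1\|_\infty\le2\CS\delta\|x\|_\infty\le2\CS\delta\,(1+\|x-1\|_\infty).
\]
Rearranging proves the claim.

\emph{Part (ii).} Let $\delta=1/(6\CS)$ and $f=\one\{\hat A>0\}$. Since $|\Delta f|\le1$, part (i) shows that the state ratio $x$ of $\pi_1$ lies in $[\frac12,\frac32]$. Pointwise, $fA^\mu\ge A^\mu_+-|\hat A-A^\mu|$. Because $A^\mu$ has mean zero at each state, \eqref{eq:pdl} gives
\[
J(\pi_1)-J(\mu)=\delta\ip x{fA^\mu}\ge\frac\delta2\,\EE A^\mu_+-\frac{3\delta}2\|\hat A-A^\mu\|_1.
\]
It also gives $J(\pi)-J(\mu)=\ip{w^\pi}{A^\mu}\le C\,\EE A^\mu_+$. The two inequalities prove the claim. \qed

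\section{Extended Results for Theorem~\ref{thm:main}}\label{ap:main}

Let $w_k=1+\opA^*v_k$. Since $\opA^*$ vanishes on constants, \eqref{eq:norm} yields
\[
\|w_k\|_\infty\le1+2\CS\|v_k-C/2\|_\infty\le W.
\]
Clipping therefore never increases the regression error, and it leaves exact regressions unchanged. This is where Theorem~\ref{thm:adv} is used.

Define $\beta=\eta K$, $\sigma=(\log\Lambda)/\beta$, $\bar w=\frac1K\sum_kw_k$ and $\tilde w=\frac1K\sum_k\hat w_k$. The choice of $K$ ensures
\begin{equation}\label{eq:beta}
\sigma+1/\beta\le\varepsilon/2.
\end{equation}
We use the potential $\Psi(x)=\int_{-\infty}^x\min\{\Lambda,e^t\}\,dt$.

\subsection{Technical Lemmas}

\begin{lemma}[Potential bound]\label{lem:potential}
$\displaystyle\frac1\beta\,\EE\Psi(-\beta\tilde w)\le\frac1\beta+\ip r{\bar w}-J(\pi)+\frac\varepsilon2+Ce_A+\Lambda e_w.$
\end{lemma}

\begin{proof}
Let $w^\circ=(1-\frac\varepsilon2)w^\pi+\frac\varepsilon2$. Then $\frac\varepsilon2\le w^\circ\le C$, $w^\circ=1+\opA^*w^\circ$, and $\ip r{w^\circ}\ge J(\pi)-\frac\varepsilon2$. Let $e_{A,k}$ and $e_{w,k}$ be the errors of iteration $k$. The definition of $v_k$ gives $\hat A_k(v_k-w^\circ)\ge0$ pointwise, so
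\[
\ip{r+y_k}{w_k-w^\circ}=\ip{\opA(r+y_k)}{v_k-w^\circ}\ge-Ce_{A,k}.
\]
Since $0\le y_k\le\Lambda$, it follows that
\begin{equation}\label{eq:response}
\ip{y_k}{\hat w_k}\ge J(\pi)-\frac\varepsilon2-\ip r{w_k}+\frac\varepsilon2\,\EE y_k-Ce_{A,k}-\Lambda e_{w,k}.
\end{equation}
We have $\Psi'(x+t)\le e^t\Psi'(x)$ for $t\ge0$, and the reverse inequality for $t\le0$. Integrating, for $|t|\le1$,
\[
\Psi(x+t)-\Psi(x)\le\Psi'(x)(e^t-1)\le\Psi'(x)(t+t^2).
\]
Let $X_k=-\eta\sum_{j<k}\hat w_j$, so that $y_k=\Psi'(X_k)$. Since $\eta|\hat w_k|\le\eta W\le1$ and $\eta W^2=\varepsilon/2$,
\[
\EE\Psi(X_{k+1})\le\EE\Psi(X_k)-\eta\ip{y_k}{\hat w_k}+\frac{\eta\varepsilon}2\,\EE y_k.
\]
Substituting \eqref{eq:response} cancels the terms in $\EE y_k$. Now sum over $k$, using $\Psi(X_1)=1$ and $X_{K+1}=-\beta\tilde w$, and divide by $\beta$.
\end{proof}

\begin{lemma}[Policy extraction]\label{lem:round}
$J(\hat\pi)\ge\ip r{\bar w}-\sigma-H\,\EE(\tilde w+\sigma)_--He_w$.
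\end{lemma}

\begin{proof}
Let $p=(\tilde w+\sigma)_+$. Then $\log(\Lambda/y_{K+1})=\beta p$, so $\hat\pi(a|s)\propto\mu(a|s)p(s,a)$ and $\ip p{A^{\hat\pi}}=0$. Both $\bar w$ and the constant $1$ have the form $1+\opA^*v$. Hence \eqref{eq:signed} gives
\[
(1+\sigma)J(\hat\pi)=\ip{\bar w+\sigma}r-\ip{\bar w+\sigma-p}{A^{\hat\pi}}\ge\ip r{\bar w}-H\|\bar w+\sigma-p\|_1.
\]
The last norm is at most $e_w+\EE(\tilde w+\sigma)_-$, and $\sigma J(\hat\pi)\le\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (i).} We have $\Psi(x)\ge\Lambda(x-\log\Lambda)_+$. With $\Lambda=H$, this gives $\Psi(-\beta\tilde w)/\beta\ge H(\tilde w+\sigma)_-$. Lemmas~\ref{lem:potential} and~\ref{lem:round} then yield
\[
J(\hat\pi)\ge J(\pi)-\frac\varepsilon2-\frac1\beta-\sigma-Ce_A-2He_w,
\]
and \eqref{eq:beta} completes the proof.

\emph{Part (ii).} Now $\tilde w=\bar w$ and $e_A=e_w=0$. Using $1+\log\Lambda\le2\sqrt\Lambda$, we get $\beta\le2(1+\log\Lambda)/\varepsilon+\eta\le4.5\sqrt\Lambda/\varepsilon$. Lemma~\ref{lem:potential}, \eqref{eq:beta} and $W\ge2$ give
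\[
\EE\Psi(-\beta\bar w)\le\beta(W+1)<7W\sqrt\Lambda/\varepsilon=\Lambda\mu_{\min}.
\]
Thus $\Psi(-\beta\bar w)<\Lambda=\Psi(\log\Lambda)$ at every point of $\Omega$, which means that $\bar w+\sigma>0$. Lemma~\ref{lem:round} now reads $J(\hat\pi)\ge\ip r{\bar w}-\sigma$. Since $\Psi\ge0$, Lemma~\ref{lem:potential} gives $\ip r{\bar w}\ge J(\pi)-\varepsilon/2-1/\beta$. We conclude by \eqref{eq:beta}. \qed

\section{Extended Results for Theorem~\ref{thm:lower}}\label{ap:lower}

We hide a latent state behind many randomly labeled observations, as do \citet{foster2022} and \citet{jia2024}. We then show that each round uncovers only a few layers, in the manner of lower bounds for parallel optimization \citep{nemirovski1994}.

\subsection{Construction}

The instance has integer parameters $n,\ell,k,M$, and we put $B=n+\ell+1$. There are two actions, $0$ and $1$, and the behavior policy is uniform. A \emph{position} $j$ increases by one modulo $B$ at every step. Position $0$ is a single state $s_\circ$, which is the initial state and has reward zero. At every other position, the agent has a \emph{lane} $z\in\mathbb Z_k$ and a fresh uniform \emph{tag} $u\in\{1,\dots,M\}$. The state is
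\[
(j,\ u,\ z+\phi(j,u)).
\]
The instance is indexed by a bit $\theta$ and the \emph{masks} $\phi(j,u)\in\mathbb Z_k$, all drawn independently and uniformly. The lane evolves as follows.
\begin{itemize}
\item Action $a$ at $s_\circ$ sets the lane to $a-\theta$.
\item At the \emph{corridor} positions $1,\dots,n$, action $1$ earns reward $1$ and keeps the lane. Action $0$ earns nothing. It redraws the lane uniformly in case (i), and keeps the lane in case (ii).
\item At positions $n+1,\dots,n+\ell$, both actions keep the lane and earn $\one\{z=0\}$.
\end{itemize}
The parameters, together with a distance $D$, are
\begin{align*}
\text{(i)}\quad&k=\ell=\lfloor C/4\rfloor,&&B=\lfloor\ell/(11\varepsilon)\rfloor,&&D=\lceil\log_2(32H/\zeta^2)\rceil;\\
\text{(ii)}\quad&k=2,\ \ \ell=\lfloor B/2\rfloor,&&B=\lfloor H\rfloor,&&D=2m+1.
\end{align*}
In both cases, $B\le H$, $n-1\ge B/3$ and $\ell/(10B)>\varepsilon$. It suffices to show that $R>(n-1)/(2D)$. We assume for a contradiction that $2RD\le n-1$.

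For $0\le i\le R$, define the disjoint sets of positions
\[
\mathcal L_i=\{1,\dots,1+iD\},\qquad\mathcal R_i=\{n+1-iD,\dots,n+\ell\}.
\]
The remaining corridor positions are \emph{hidden at stage $i$}. Let $\xi_i$ consist of $\phi-\theta$ on $\mathcal L_i$ and $\phi$ on $\mathcal R_i$. Given $\theta$, the array $\xi_i$ is uniform, so it is independent of $\theta$.

The \emph{visible} steps of a sample are all its steps in case (i), and the window in case (ii). Remove the visits to $s_\circ$, and cut the visible steps at these visits and at every redraw of the lane. We call the resulting pieces \emph{runs}. In case (i), let $G$ be the event that the sample has no $D$ consecutive corridor steps with action $1$. In case (ii), let $G$ be the sure event. On $G$, every run contains at most $D$ corridor positions. The expected length of a sample is at most $2H$, so a union bound gives $\Pr(G^c)\le\zeta^2/16$.

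The \emph{ghost} of a sample at stage $i$ is obtained by replacing the mask by a fresh uniform element at every unmarked step whose position is hidden. The \emph{ideal answer} to a target $Y$ at stage $i$ is
\[
g(s,a)=\EE[Y(\text{ghost})\mid G,\ s_T=s,\ a_T=a]
\]
on $\Omega$, and zero outside $\Omega$.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:instance}
Every policy $\pi$ satisfies $w^\pi\le C$ and $\max_{\pi'}J(\pi')-J(\pi)\ge\frac\ell{4B}\,\pi(1-\theta\,|\,s_\circ)$.
\end{lemma}

\begin{proof}
The law of the position and tag does not depend on the policy. Given them, each reachable lane has behavior probability at least $1/(2k)$, and each action has probability $1/2$. Hence $w^\pi\le4k\le C$.

Consider the policy that takes action $\theta$ at $s_\circ$ and action $1$ elsewhere. A deviation in the corridor loses reward $1$. It gains at most $\ell/k=1$ in case (i) and nothing in case (ii). The wrong action at $s_\circ$ loses $\sum_{t=n+1}^{n+\ell}\gamma^t\ge\ell\gamma^H\ge\ell/4$. No one-step deviation helps, so this policy is optimal. Every policy gives $s_\circ$ occupancy $(1-\gamma)/(1-\gamma^B)\ge1/B$. The performance difference lemma now gives the claim.
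\end{proof}

\begin{lemma}[Ideal answers are accurate]\label{lem:accurate}
If $Y$ is determined by $\xi_i$, its ideal answer at stage $i$ is a valid $\zeta$-oracle answer with probability $1-o(1)$ as $M\to\infty$, uniformly in $Y$.
\end{lemma}

\begin{proof}
Let $F=\EE[Y\mid G,s_T,a_T]$. It differs from $\EE[Y\mid s_T,a_T]$ by at most $2\Pr(G^c\mid s_T,a_T)$, whose $L_2$ norm is at most $2\sqrt{\Pr(G^c)}\le\zeta/2$.

Condition on $\theta$ and $\xi_i$. This fixes $Y$ and leaves the hidden masks independent and uniform. Draw the position, tag, lane and action of the marked step; their law does not depend on $\phi$. Given these and $G$, draw two independent samples $\omega,\omega'$, with ghosts $\tilde\omega,\tilde\omega'$. Then
\[
\EE_\phi\|F-g\|_2^2=\EE\big[(Y(\omega)-Y(\tilde\omega))\,(Y(\omega')-Y(\tilde\omega'))\big].
\]
Condition further on all positions, actions, lanes and tags, and on the mask of the marked step. Suppose that all tags are distinct, counting the shared marked tag once. Then the hidden masks at unmarked steps are independent and uniform, so the two factors are independent and have mean zero. The expectation is therefore at most four times the probability of a tag collision. This tends to zero as $M\to\infty$, because the lengths of the samples are finite and their law does not depend on $M$. Markov's inequality gives $\|F-g\|_2\le\zeta/2$ with probability $1-o(1)$.
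\end{proof}

\begin{lemma}[Ideal answers are local]\label{lem:local}
If $i<R$ and $Y$ is determined by $\xi_i$, its ideal answer at stage $i$ is determined by $\xi_{i+1}$.
\end{lemma}

\begin{proof}
Call the mark and the visible positions, tags and actions the \emph{public data}. They determine $G$ and the runs, and their law depends on neither $\theta$ nor $\phi$. Given the public data, the lanes of the runs are independent. A run opened by a visible action $a$ at $s_\circ$ has $z+\theta=a$. Every other run has a uniform lane. In case (ii), this holds because $k=2$ and the opening action is uniform and invisible.

Let $j$ be the marked position. Call a run \emph{left} if it meets $\mathcal L_i$, or if it contains the mark and $j\in\mathcal L_{i+1}$. Define \emph{right} runs in the same way. At least $2D$ positions are hidden at stage $i$, so on $G$ no run is both left and right.

For a left run, use the coordinate $z'=z+\theta$. Its law given the public data does not involve $\theta$. At positions in $\mathcal L_i$, and at the mark if the run contains it, the observed coordinate is $z'+(\phi-\theta)$. Both these observations and the conditioning on $s_T$ therefore involve only $z'$ and $\xi_{i+1}$.

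A right run does not contain position $1$, so its lane $z$ is uniform. Its observations at positions in $\mathcal R_i$, its rewards, and any conditioning on $s_T$ involve only $z$ and $\xi_{i+1}$.

Every other run has a uniform lane that affects no reward and no unmarked observation of the ghost. If such a run contains the mark, then on $G$ the observed coordinate at the mark is uniform and independent of the rest of the visible ghost, whatever its mask.

Hence the law of the visible ghost given $G$ and $(s_T,a_T)$ is determined by $\xi_{i+1}$. So is $\Omega$, which excludes states only at position $1$, according to $\phi-\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider the execution in which round $i+1$ is answered by the ideal answers at stage $i$, and fix the learner's randomness. By Lemma~\ref{lem:local} and induction, the targets of round $i+1$ are determined by $\xi_i$, and the output $\hat\pi$ is determined by $\xi_R$. Since $\xi_R$ is independent of $\theta$, this execution has $\EE[\hat\pi(1-\theta\,|\,s_\circ)]=1/2$.

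Let the actual oracle return the ideal answer when it is valid, and the exact regression otherwise. By Lemma~\ref{lem:accurate} and a union bound over at most $Rq$ targets, the two executions agree with probability at least $0.9$ for large $M$. The actual execution thus has $\EE[\hat\pi(1-\theta\,|\,s_\circ)]\ge0.4$. By Lemma~\ref{lem:instance}, its expected suboptimality is at least $\ell/(10B)>\varepsilon$. The same holds for some fixed $\theta$ and $\phi$, which is a contradiction. \qed

\section{Limitations and Future Work}

Our guarantees concern the number of regressions. They assume that each regression is accurate, which with function approximation is a closure condition comparable in role to Bellman completeness. We do not claim a horizon-free sample size, and we have not tested IHR empirically.

The upper bounds use a known behavior policy and require state coverage of all in-support policies. Some problems have a coefficient $\CS$ that itself grows with $H$. The upper bound $\tilde O(C^4/\varepsilon^2)$ and the lower bound $\tilde\Omega(C/\varepsilon)$ differ by a polynomial factor. Finally, Theorem~\ref{thm:trust} uses only ordinary returns, while IHR also regresses on the past of each episode. We do not know whether ordinary returns alone achieve a round bound polynomial in $C$, $1/\varepsilon$ and $\log H$.

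\end{document}
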